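\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dual}[2]{\langle#1,#2\rangle}

\title{A contraction proof of well-posedness for the controlled Heston equation on a strip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbu, Benazzoli and Di Persio reduced the dynamic programming equation of a Heston model with controlled volatility to a nonlinear backward parabolic equation. They proved that it has a unique weak solution when the variance is restricted to an interval $(\rho,M)$, $0<\rho<M<\infty$, and the terminal cost has a square integrable derivative. We give a short proof of this theorem from elementary Hilbert space theory and the contraction principle. It quotes no existence theorem for evolution equations, linear or nonlinear, and it does not need the running cost to be convex.
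\end{abstract}

\section{Introduction}

In a stochastic volatility model the variance of an asset's returns is itself a random process. The standard example is the model of Heston \cite{Heston}, where the variance is a mean reverting square root diffusion. Its linear pricing equation has been studied in weighted Sobolev spaces, see, e.g., \cite{CMR}. If an outside agent, such as a central bank, can damp or amplify the volatility at a cost, one obtains a control problem whose dynamic programming equation is fully nonlinear.

Barbu, Benazzoli and Di Persio \cite{BBD} introduced such a problem and observed that differentiating in the price variable puts its equation in divergence form. Their main result \cite[Theorem~3.1]{BBD} is that the differentiated equation, posed on a strip $\R\times(\rho,M)$ with Dirichlet conditions and square integrable terminal datum, has exactly one weak solution. They analyse the Hamiltonian through convex conjugates and subdifferentials, check that the spatial operator is bounded and, up to a shift, monotone and coercive, and then invoke the existence theorem for monotone evolution equations \cite{Barbu,Lions}. The usual proofs of that theorem rest either on Galerkin approximation, weak compactness and Minty's argument, or on the theory of maximal monotone operators. The same theorem underlies the treatment of a related portfolio problem in \cite{US}.

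For operators that are strongly monotone and Lipschitz there are more constructive methods, going back to the iteration of Zarantonello \cite{Zarantonello}. The one closest to ours is that of Gajewski and Gr\"oger \cite{GG}, see also \cite{GGZ}, who extend the iteration to the sum of such an operator and a maximal monotone one. To use it here, one must verify both properties of the spatial operator and know that the time derivative is maximal monotone. More recently, Engstr\"om and Hansen \cite{EH} work with half derivatives and the Hilbert transform in time. Beranek, Smeets and Stevenson \cite{BSS} pass to a $2\times2$ system and apply Zarantonello's theorem twice, using the trace theorem and integration by parts in $L^2(0,T;V)\cap H^1(0,T;V^\star)$.

The aim of this paper is to prove the theorem of \cite{BBD} without any of these tools. We freeze the control at the midpoint of its range $[a,b]$ and use the resulting diffusion to define the scalar product of the energy space. What remains of the Hamiltonian is a maximum of affine functions, and in this norm it has Lipschitz constant at most $(b-a)/(b+a)<1$. This one estimate replaces the convex analysis and the three verifications. The frozen problem is then solved with a single test function, and the contraction principle gives existence and uniqueness together.

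The individual devices are classical. Iterating around the Riesz map is the idea of \cite{Zarantonello,GG}, and comparing a bounded elliptic coefficient with a fixed one is familiar from Meyers \cite{Meyers}. Solving a linear parabolic problem by an energy inequality and a dense range argument, with time primitives as test functions, follows Ladyzhenskaya \cite[Chapter~III]{Lady}. Our contribution is the splitting adapted to this equation and the resulting complete proof, in which energy identities are needed only for functions in $H^1(0,T;V)$.

Section~\ref{sec:model} recalls the control problem. Section~\ref{sec:dpe} states and proves the theorem, and explains why the energy space printed in \cite{BBD} has to be read as its completion. Section~\ref{sec:feedback} shows that the iteration approximates the feedback map at a geometric rate when the cost is strongly convex.

\section{The controlled Heston system}\label{sec:model}

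Fix positive constants $\mu,k,\theta,\sigma,T$ and $0<a<b<\infty$, and let $W_1,W_2$ be independent Brownian motions. The price $X_1$ and the variance $X_2$ evolve by
\[
\begin{cases}
dX_1=\mu X_1\,dt+X_1\sqrt{uX_2}\,dW_1\,,\\
dX_2=k(\theta-X_2)\,dt+\sigma\sqrt{X_2}\,dW_2\,.
\end{cases}
\]
The control $u$ is an adapted process with values in $[a,b]$, and one seeks to minimize
\begin{equation}\label{eq:cost}
\E\int_0^T X_1^2(t)f(X_1(t),u(t))\,dt+\E\,g(X_1(T))\,.
\end{equation}
Our only hypothesis on the running cost is the following.
\begin{enumerate}
\item[(i)] $f:\R\times[a,b]\to\R$ is continuous, and $\min_{u\in[a,b]}f(x,u)=0$ for every $x$.
\end{enumerate}
In \cite{BBD} the function $f$ is also assumed convex in $u$. The stochastic system serves here as motivation and does not enter the proofs.

\section{The dynamic programming equation}\label{sec:dpe}

The Hamilton--Jacobi equation formally associated with \eqref{eq:cost} is
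\begin{equation}\label{eq:HJ}
\varphi_t+\mu x\varphi_x+k(\theta-y)\varphi_y+\tfrac12\sigma^2y\varphi_{yy}+x^2G(x,y,\varphi_{xx})=0\,,\qquad\varphi(T)=g\,,
\end{equation}
where
\[
G(x,y,r)=\min_{u\in[a,b]}\left\{\tfrac12uyr+f(x,u)\right\}.
\]
By (i), $G$ is continuous and $G(x,y,0)=0$. As in \cite{BBD}, we differentiate in $x$ and pose the equation for $p=\varphi_x$ on the strip
\[
Q=\R\times(\rho,M)\,,\qquad 0<\rho<M<\infty\,.
\]
(Positivity of $\rho$ is implicit in \cite{BBD}, whose coercivity estimate uses it.) The problem is
\begin{equation}\label{eq:p}
\begin{cases}
p_t+\mu(xp)_x+k(\theta-y)p_y+\tfrac12\sigma^2yp_{yy}+\big(x^2G(x,y,p_x)\big)_x=0\,,\\
p(t,x,\rho)=p(t,x,M)=0\,,\qquad p(T,x,y)=g_x(x)\,.
\end{cases}
\end{equation}

Let $H=L^2(Q)$ and
\begin{gather*}
V=\{z\in H:\ xz_x\in H,\ z_y\in H,\ z(\cdot,\rho)=z(\cdot,M)=0\}\,,\\
\norm{z}_V^2=\int_Q(z^2+x^2z_x^2+z_y^2)\,dx\,dy\,.
\end{gather*}
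Derivatives are distributional, and under an integral $z_x$ means the function $(xz_x)/x$. The boundary values are those of $z$ as an element of $H^1(\rho,M;L^2(\R))$. Thus $V$ is a separable Hilbert space, and it is dense in $H$ because it contains $C_c^\infty(Q)$. We identify $V\subset H\subset V^\star$ and write $\dual{\cdot}{\cdot}$ for the duality pairing. For $z,\psi\in V$ put
\[
\dual{Az}{\psi}=\int_Q\Big[x^2G(x,y,z_x)\psi_x+\tfrac12\sigma^2z_y(y\psi)_y-\big(\mu(xz)_x+k(\theta-y)z_y\big)\psi\Big]dx\,dy\,.
\]

\begin{definition}[{\cite[Definition~3.1]{BBD}}]\label{def:weak}
A weak solution of \eqref{eq:p} is a function $p\in C([0,T];H)\cap L^2(0,T;V)$, with $p'\in L^2(0,T;V^\star)$ and $p(T)=g_x$, such that
\[
\frac{d}{dt}(p(t),\psi)_H=\dual{Ap(t)}{\psi}\qquad\text{for all $\psi\in V$ and a.e.\ $t\in(0,T)$.}
\]
\end{definition}

\begin{remark}\label{rem:V}
The space written in \cite[(3.11)]{BBD} is $V\cap H^1_{\rm loc}(Q)$, and it is treated there as a Hilbert space for $\norm{\cdot}_V$. Since this norm does not control $z_x$ near $x=0$, one must pass to the completion, which is $V$. Indeed, let $\zeta$ be smooth, zero near $0$ and equal to $1$ outside $[-1,1]$. For $z\in V$ the functions $\zeta(nx)z$ belong to $V\cap H^1_{\rm loc}(Q)$, and they tend to $z$ in $V$ by dominated convergence. Example~\ref{ex:jump} shows that existence fails if the space is not completed.
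\end{remark}

\begin{theorem}\label{thm:main}
Assume \textnormal{(i)} and $0<\rho<M<\infty$. For every $g$ with $g_x\in L^2(\R)$, problem \eqref{eq:p} has exactly one weak solution.
\end{theorem}

\begin{proof}
\emph{Step 1. Freezing the control.}
Put $m=(a+b)/2$ and $\delta=(b-a)/(b+a)<1$, so that $|m-u|\le\delta m$ for $u\in[a,b]$. The function
\[
N(x,y,r)=\tfrac12myr-G(x,y,r)=\max_{u\in[a,b]}\left\{\tfrac12(m-u)yr-f(x,u)\right\}
\]
is a maximum of affine functions of $r$ with slopes at most $\frac12\delta my$ in modulus. Hence
\begin{equation}\label{eq:N}
|N(x,y,r)-N(x,y,\bar r)|\le\delta\cdot\tfrac12my\,|r-\bar r|\,,\qquad N(x,y,0)=0\,.
\end{equation}
For $\lambda\ge1$ consider on $V$ the scalar product
\[
(z,\psi)_\lambda=\int_Q\left(\lambda z\psi+\tfrac12my\,x^2z_x\psi_x+\tfrac12\sigma^2y\,z_y\psi_y\right)dx\,dy\,.
\]
Its norm $\norm{\cdot}_\lambda$ is equivalent to $\norm{\cdot}_V$, because $\rho<y<M$. Let $\norm{\cdot}_\star$ be the dual norm and $J:V\to V^\star$ the Riesz map, $\dual{Jz}{\psi}=(z,\psi)_\lambda$. Expanding $(y\psi)_y=y\psi_y+\psi$ in the definition of $A$, we obtain
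\begin{equation}\label{eq:split}
A+\lambda I=J-R\,,\qquad \dual{Rz}{\psi}=\int_Qx^2N(x,y,z_x)\psi_x\,dx\,dy+(Bz,\psi)_H\,,
\end{equation}
where $Bz=\mu(z+xz_x)+\big(k(\theta-y)-\frac12\sigma^2\big)z_y$. We have $\norm{Bz}_H\le C\norm{z}_\lambda$ with $C$ independent of $\lambda\ge1$, and $\norm{\psi}_H\le\lambda^{-1/2}\norm{\psi}_\lambda$. So \eqref{eq:N} and the Cauchy--Schwarz inequality give $R0=0$ and
\begin{equation}\label{eq:R}
\norm{Rz-R\bar z}_\star\le\gamma\norm{z-\bar z}_\lambda\,,\qquad\gamma=\delta+C\lambda^{-1/2}.
\end{equation}
Fix $\lambda$ so large that $\gamma<1$. Give $\cV=L^2(0,T;V)$ and $\cV^\star=L^2(0,T;V^\star)$ the norms induced by $\norm{\cdot}_\lambda$ and $\norm{\cdot}_\star$.

\medskip\noindent
\emph{Step 2. The frozen problem.}
We claim that for all data $(F,h)\in\cV^\star\times H$ there is exactly one $q\in\cV\cap C([0,T];H)$ with $q'+Jq=F$ and $q(0)=h$, that is,
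\begin{equation}\label{eq:lin}
q(t)+\int_0^tJq\,ds=h+\int_0^tF\,ds\quad\text{in }V^\star,\qquad t\in[0,T]\,,
\end{equation}
and that it satisfies
\begin{equation}\label{eq:energy}
\norm{q(t)}_H^2+\int_0^t\norm{q}_\lambda^2\,ds\le\norm{h}_H^2+\int_0^t\norm{F}_\star^2\,ds\,,\qquad t\in[0,T]\,.
\end{equation}
Every $w\in H^1(0,T;V)$ solves \eqref{eq:lin} for its own data $(F,h)=(w'+Jw,w(0))$. It also satisfies \eqref{eq:energy}, since
\[
\frac{d}{dt}\norm{w}_H^2+2\norm{w}_\lambda^2=2\dual{F}{w}\le\norm{F}_\star^2+\norm{w}_\lambda^2\,.
\]
These data form a dense subspace of the Hilbert space $\cV^\star\times H$. Indeed, suppose that $(v,\eta)\in\cV\times H$ annihilates them:
\[
\int_0^T\dual{w'+Jw}{v}\,dt+(w(0),\eta)_H=0\qquad\forall w\in H^1(0,T;V)\,.
\]
The choice $w(t)=\int_0^tv\,ds$ gives $\int_0^T\norm{v}_H^2\,dt+\frac12\norm{w(T)}_\lambda^2=0$, so $v=0$. Constant functions $w$ then give $\eta=0$, because $V$ is dense in $H$.

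Given $(F,h)$, choose $w_n\in H^1(0,T;V)$ whose data converge to $(F,h)$. By \eqref{eq:energy} applied to differences, $(w_n)$ is Cauchy in $\cV$ and in $C([0,T];H)$. Its limit satisfies \eqref{eq:lin} and \eqref{eq:energy}. For uniqueness, let $q$ solve \eqref{eq:lin} with zero data. Then $w(t)=\int_0^tq\,ds$ lies in $H^1(0,T;V)$, and \eqref{eq:lin} says that $w'+Jw=0$. As $w(0)=0$, inequality \eqref{eq:energy} for $w$ gives $w=0$, hence $q=0$.

\medskip\noindent
\emph{Step 3. The fixed point.}
Note that $g_x\in H$, since $M<\infty$. For $v\in\cV$ set $(\mathcal Rv)(t)=e^{-\lambda t}R(e^{\lambda t}v(t))$. By \eqref{eq:R} and $R0=0$, this defines a $\gamma$-Lipschitz map $\mathcal R:\cV\to\cV^\star$. Let $\Phi(v)$ be the solution of \eqref{eq:lin} with data $(\mathcal Rv,g_x)$. By \eqref{eq:split}, the substitution $q(t)=e^{-\lambda t}p(T-t)$ turns $p'=Ap$, $p(T)=g_x$ into
\[
q'+Jq=\mathcal Rq\,,\qquad q(0)=g_x\,.
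\]
Every value of $\Phi$ lies in $C([0,T];H)$ and has its derivative in $\cV^\star$. Hence $p$ is a weak solution if and only if $q$ is a fixed point of $\Phi$ in $\cV$. Finally, \eqref{eq:energy} with $h=0$ yields
\[
\norm{\Phi(v)-\Phi(\bar v)}_{\cV}\le\norm{\mathcal Rv-\mathcal R\bar v}_{\cV^\star}\le\gamma\norm{v-\bar v}_{\cV}\,.
\]
By the contraction principle, $\Phi$ has exactly one fixed point.
\end{proof}

Following \cite{BBD}, call $\varphi\in L^2(0,T;L^2_{\rm loc}(\overline Q))$ a weak solution of \eqref{eq:HJ} on $Q$ if $\varphi(T)=g$ and $\varphi_x$ is a weak solution of \eqref{eq:p}. Taking $\varphi=g(0)+\int_0^xp(t,\xi,y)\,d\xi$, we recover \cite[Corollary~3.1]{BBD}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, equation \eqref{eq:HJ} has a weak solution on $Q$, and any two such solutions differ by a function of $(t,y)$.
\end{corollary}

The next example justifies the last sentence of Remark~\ref{rem:V}. It is not used elsewhere.

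\begin{example}\label{ex:jump}
Let $f\equiv0$ and $g_x=\chi$, where $\chi(x)=(1+x)^{-1}$ for $x>0$ and $\chi(x)=0$ for $x\le0$. Multiplication by $\mathbf 1_{\{x>0\}}$ preserves $V$ and commutes with $A$, so uniqueness gives $p=0$ for $x<0$. Let $\omega$, with $0<\omega\le1$, be a first Dirichlet eigenfunction of the regular Sturm--Liouville problem $\frac12\sigma^2y\omega''+k(\theta-y)\omega'=-\nu\omega$ on $(\rho,M)$, and put
\[
\underline p(t,x,y)=e^{-(\nu+bM/4)(T-t)}\chi(x)\,\omega(y)\,.
\]
For $x>0$ we have $\chi'<0$, so $G(x,y,\underline p_x)=\frac12by\underline p_x$. Moreover $(x\chi)'\ge0$ and $(x^2\chi')'\ge-\chi/2$. It follows that $\underline p_t-A\underline p\ge0$. We test with $w=(\underline p-p)^+$, using the standard chain rule for positive parts. Since $A$ is local, and $A+\lambda I$ is monotone by \eqref{eq:split}--\eqref{eq:R},
\[
\frac12\frac{d}{dt}\norm{w}_H^2\ge\dual{A\underline p-Ap}{w}=\dual{A(p+w)-Ap}{w}\ge-\lambda\norm{w}_H^2\,.
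\]
As $w(T)=0$, we get $w=0$, that is, $p\ge\underline p$. Thus $p(t)$ jumps across $x=0$, and it belongs to $H^1_{\rm loc}(Q)$ for no $t$.
\end{example}

\section{The feedback map}\label{sec:feedback}

The proof is constructive. Put $q^0=0$, $q^{n+1}=\Phi(q^n)$ and $p^n(t)=e^{\lambda(T-t)}q^n(T-t)$. Each step solves the same linear equation with a new right-hand side. By \eqref{eq:energy}, the norms of $q^{n+1}-q$ in $C([0,T];H)$ and in $\cV$ are both at most $\gamma\norm{q^n-q}_{\cV}$. Therefore
\begin{equation}\label{eq:rate}
\norm{p^n-p}_{C([0,T];H)}+\norm{p^n-p}_{\cV}\le C_1\gamma^n
\end{equation}
with $C_1$ independent of $n$. The feedback map proposed in \cite{BBD} is
\[
\phi(t,x,y)=\operatorname*{arg\,min}_{u\in[a,b]}\left\{\tfrac12uy\,p_x(t,x,y)+f(x,u)\right\}.
\]
Define $\phi^n$ in the same way from $p^n$. Both maps are single valued and measurable under the following additional hypothesis.
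\begin{enumerate}
\item[(ii)] There is $c>0$ such that $u\mapsto f(x,u)-\frac c2u^2$ is convex on $[a,b]$ for every $x$.
\end{enumerate}

\begin{corollary}
Under \textnormal{(ii)} and the assumptions of Theorem~\ref{thm:main}, there is $C_2$ such that $\norm{x(\phi^n-\phi)}_{L^2((0,T)\times Q)}\le C_2\gamma^n$ for all $n$.
\end{corollary}

\begin{proof}
Let $u$ and $\bar u$ attain the minima defining $G(x,y,r)$ and $G(x,y,\bar r)$. By (ii), exchanging them raises each of the two values by at least $\frac c2|u-\bar u|^2$. Adding, we get $c|u-\bar u|^2\le\frac12y(r-\bar r)(\bar u-u)$. Hence $|\phi^n-\phi|\le\frac{M}{2c}|p^n_x-p_x|$ almost everywhere, and \eqref{eq:rate} applies.
\end{proof}

\section{Concluding comments}

We have obtained the main theorem of \cite{BBD} from the Lipschitz bound \eqref{eq:R} and the linear inequality \eqref{eq:energy}, on the whole interval $[0,T]$ at once and without convexity of the cost. Like that theorem, our result concerns the truncated variance range $0<\rho<y<M<\infty$. The solvability of the state and closed loop systems, discussed separately in \cite{BBD}, and the optimality of $\phi$ for \eqref{eq:cost} are not addressed here.

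\end{document}
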